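\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,framed,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\qi}{\mathrm{qi}}
\newcommand{\cen}{\mathrm{cen}}
\newcommand{\last}{\mathrm{end}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reach}{\mathsf{Reach}}

\title{Nearly Optimal Generalization for Adaptively-chosen Estimators\\ via Replicable Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst who reuses a dataset may choose each estimator after seeing the answers to the earlier ones. Feldman and Steinke considered $k$ such estimators, each a function of $t$ samples with values in a finite set $T$. They showed that $O(t\sqrt{k\log(1/\beta)}\log(k|T|/\beta))$ samples suffice to answer all of them within their interquartile intervals with probability $1-\beta$.

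We show that the sample complexity of this problem is
$$t\cdot\left(\sqrt{k\cdot\min\{k,\log^*|T|\}}+\log(1/\beta)\right),$$
up to a factor polynomial in $\log\log^*|T|$. Both the algorithm and the lower bound improve on the known results. The confidence term is additive, and the size of the range enters through $\sqrt{\log^*|T|}$, whereas a differentially private median needs $\Omega(\log^*|T|)$ samples. For every fixed range, and for unrestricted real values, our bounds match up to a constant factor.

The algorithm combines a replicable approximate median that uses $\tilde O(\log^*|T|)$ samples with a new generalization theorem for algorithms whose answers can be predicted from half of the dataset.
\end{abstract}

\section{Introduction}

The usual guarantees for a statistical estimator assume that it was chosen before the data was seen. When one dataset serves a long sequence of analyses, later estimators depend on the data through earlier results, and these guarantees no longer apply. Dwork, Feldman, Hardt, Pitassi, Reingold, and Roth \cite{DFH15a} model this situation by placing an algorithm between the analyst and the data. The algorithm holds $n$ i.i.d.~samples from an unknown distribution $\cP$ on $\X$ and must answer $k$ adaptively-chosen queries about $\cP$.

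Feldman and Steinke \cite{FS17} extended the model to arbitrary estimators. A query is a function $\phi:\X^t\to T$, where $T\subset\R$ is finite. An answer is valid if it lies in the interquartile interval of $\phi(\cP^t)$, the distribution of the estimator on $t$ fresh samples. For a distribution $\mu$ on $\R$, this interval is
$$\qi(\mu)\doteq\left\{v\in\R~:~\Pr_{Y\sim\mu}[Y\le v]>1/4~\text{ and }~\Pr_{Y\sim\mu}[Y\ge v]>1/4\right\}.$$
We ask how large $n$ must be for all $k$ answers to be valid with probability $1-\beta$. Throughout, $|T|\ge2$, $\beta\in(0,1/4]$ and $L\doteq1+\log^*|T|$, where $\log^*$ is the iterated logarithm.

\subsubsection*{Previous Work}

The main theorem of \cite{FS17} gives
$$n=O\left(t\sqrt{k\log(1/\beta)}\cdot\log(k|T|/\beta)\right).$$
The algorithm evaluates each query on disjoint blocks of $t$ samples and releases a differentially private median of the results. Its analysis uses the composition and generalization properties of differential privacy \cite{DFH15a,BNS16}.

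The same paper observes that binary search reduces the dependence on the range to roughly $\sqrt{\log|T|}$. Running the search with the bounded-noise mechanism of Dagan and Kur \cite{DK22} gives $O(t\sqrt{k\log|T|\log(1/\beta)})$ in most parameter regimes. Blanc \cite{Bla23} obtained $O(t\sqrt{k\log|T|}\log(k\log|T|/\beta))$ by subsampling, without privacy.

For large ranges one can substitute a better private median \cite{BNSV15,KLMNS20}. The algorithm of Cohen, Lyu, Nelson, Sarl\'os, and Stemmer \cite{CLNSS23} gives $O(t\sqrt{k\log(1/\beta)}\cdot L\log^2(kL/\beta))$. Such substitutions cannot make the dependence on $L$ sublinear, since a private median needs $\Omega(L)$ samples \cite{BNSV15}. Recent work determines the cost of the closely related task of privately learning thresholds to be $\Theta(L\log L)$ under $(1,n^{-2})$-differential privacy \cite{YDL27,DS27}.

Hardt and Ullman \cite{HU14} and Steinke and Ullman \cite{SU15} proved lower bounds for statistical queries, the latter of order $\sqrt k$. We know of no earlier lower bound in this model that grows with $|T|$. For statistical queries with accuracy $\tau$, Gribelyuk et al.~\cite{GLL26} recently achieved $(\sqrt k/\tau+1/\tau^2)\cdot\mathrm{polylog}(k/\tau\beta)$ samples. Their gain is in the dependence on $\tau$, whereas the reduction from our problem uses statistical queries of constant accuracy on $\X^t$.

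\subsubsection*{Our Results}

We determine the sample complexity in all four parameters, up to a power of $\log L$.

\begin{thm}\label{thm:upper}
For all finite $T\subset\R$, all $t,k,\beta$, and
$$n\ge n_0=O\left(t\cdot\left(\min\left\{k,\ \sqrt{kL}\,\log^5L\right\}+\log(1/\beta)\right)\right),$$
there is an efficient algorithm $M$ with the following property. For every distribution $\cP$ and every adaptive choice of queries $\phi_1,\ldots,\phi_k:\X^t\to T$, the answers $v_1,\ldots,v_k\in T$ given by $M$ on a dataset $S\sim\cP^n$ satisfy
\begin{equation}\label{eq:goal}
\Pr\left[\forall j\in[k]~~~v_j\in\qi(\phi_j(\cP^t))\right]\ge1-\beta.
\end{equation}
\end{thm}

\begin{thm}\label{thm:lower}
For all finite $T\subset\R$ and all $t,k,\beta$, there is a finite set $\X$ such that every algorithm that satisfies \eqref{eq:goal} for all distributions on $\X$ and all analysts has
$$n=\Omega\left(t\cdot\left(\min\left\{k,\ \sqrt{kL}\right\}+\log(1/\beta)\right)\right).$$
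\end{thm}

We make three remarks about these bounds.

\emph{Confidence:} For every fixed $T$, the sample complexity is $\Theta(t(\sqrt k+\log(1/\beta)))$. Thus a failure probability of $e^{-\sqrt k}$ costs only a constant factor more than a failure probability of $1/4$. At that confidence, the upper bounds listed above are at least of order $tk^{3/4}$. To our knowledge, the additive form is new even for statistical queries of constant accuracy.

\emph{Range:} Some dependence on $|T|$ is necessary for every algorithm, private or not, and it multiplies $\sqrt k$. It is, however, nearly quadratically smaller than the cost of a private median. If the range is all of $\R$, the sample complexity is $\Theta(t(k+\log(1/\beta)))$, by Theorems \ref{thm:lower} and \ref{thm:simple}.

\emph{Limitations:} We do not know whether the factor $\log^5L$ can be removed, and we have not optimized its exponent. The constants in the algorithm are very large. ``Efficient'' means time polynomial in $n$, $k$ and $\log|T|$, where real arithmetic, evaluating a query, and converting between an element of $T$ and its rank have unit cost.

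Rounding to a grid and applying Chebyshev's inequality, exactly as in \cite{FS17}, gives a guarantee in terms of the standard deviation.

\begin{cor}
Let $\zeta\in(0,1/2]$ and $L_\zeta=1+\log^*(1/\zeta)$. With $O(t(\sqrt{kL_\zeta}\log^5L_\zeta+\log(1/\beta)))$ samples, one can answer $k$ adaptively-chosen queries $\phi_j:\X^t\to[-1,1]$ so that, with probability at least $1-\beta$, every answer is within $2\cdot\mathrm{sd}(\phi_j(\cP^t))+\zeta$ of the mean of $\phi_j(\cP^t)$.
\end{cor}

\subsubsection*{Techniques}

An algorithm is \emph{replicable} \cite{ILPS22} if two runs with shared coins and independent samples usually give the same output. Our first step is a replicable approximate median that uses $w=\tilde O(L)$ samples. The general reduction from privacy to replicability \cite{BGH23} squares the sample size, and so gives only $\tilde O(L^2)$.

Like the private algorithms \cite{BNSV15,KLMNS20,CLNSS23}, we repeatedly replace points by depths in a binary tree. This shrinks the domain from size $|T|$ to $\log|T|$, and so on through $O(L)$ levels. An answer is then recovered by walking back through the levels. If every step of the walk depends on a $1/L$ fraction of the data, each step contributes about $L/w$ to the squared Hellinger distance between two runs, and $w\approx L^2$ is needed. We show that there is a walk for which these contributions sum to only $\tilde O(L/w)$. We search for it by halving, in the manner of Savitch \cite{Sav70}; Kumabe and Yoshida \cite{KY23} use a related recursion to compute shortest paths stably. The difficulty is that each subproblem inherits a goal that only its parent can afford to evaluate precisely. We handle this by replacing the goal with a word of left and right turns, chosen from polynomially many candidates.

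The second step turns replicability into generalization. We release a frequent output of the replicable algorithm, with a probability that depends smoothly on its frequency. As in the leave-many-out analysis of Blanc \cite{Bla23}, we compare this algorithm to a predictor that sees at most half of the dataset. Blanc bounds an average divergence. We instead bound the probability of each individual transcript, in the spirit of max-information \cite{DFH15b}. This is possible because the queries in a fixed transcript are independent of the choice of the half. After $K$ rounds, a transcript is at most about $e^{O(Kw/m)}$ times more likely under the algorithm than under the predictor, where $m=n/t$. The predictor overfits the unseen half with probability $e^{-\Omega(m)}$. Comparing the exponents gives $m\approx\sqrt{Kw}+\log(1/\beta)$.

The lower bound runs $\Theta(L)$ fingerprinting codes \cite{Tar08,SU15} on disjoint groups of people. An interior point fingerprinting code \cite{BNSV15} forces each answer to expose one of the groups.

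\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$ and $x_+=\max\{x,0\}$. For a distribution $\mu$ on an ordered set, the \emph{centrality} of $v$ is
$$\cen_\mu(v)\doteq\min\left\{\Pr_{Y\sim\mu}[Y\le v],\ \Pr_{Y\sim\mu}[Y\ge v]\right\}.$$
Thus $v\in\qi(\mu)$ if and only if $\cen_\mu(v)>1/4$.

We set $\Z=\X^t$, $\D=\cP^t$ and $m=\lfloor n/t\rfloor$, and regard the dataset as $S\sim\D^m$. For $\psi:\Z\to[0,1]$, its means under $\D$ and on a dataset $s$ are $\D[\psi]$ and $s[\psi]$. The empirical distribution of $\phi$ on $s$ is $\phi(s)$.

\subsection{Adaptivity}

The analyst may know $\cP$ and is computationally unbounded. It sees the dataset only through the answers. For upper bounds we may fix its coins, so that each query is a function of the earlier answers.

\subsection{Distances and Concentration}

For distributions on a finite set, let $H(P,P')\doteq\|\sqrt P-\sqrt{P'}\|_2$. Then $\TV(P,P')\le H(P,P')$.

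\begin{lem}[Composition]\label{lem:chain}
Suppose that two processes each make a bounded sequence of random choices. Suppose that, along every history possible under both, the values of $H^2$ between their conditional distributions for the next choice sum to at most $\eta$. Then the distributions of their histories satisfy $H^2\le\eta$.
\end{lem}
\begin{proof}
Write $1-H^2/2=\sum_y\sqrt{P(y)P'(y)}$. Condition on the first choice and use induction, together with $(1-x)(1-x')\ge1-x-x'$.
\end{proof}

\begin{lem}[Correlated sampling, cf.~\cite{KT02}]\label{lem:corr}
Let $(\omega_u)$ be independent standard exponential variables. Then $\arg\min_u\omega_u/P(u)$ has distribution $P$, and the choices made for $P$ and $P'$ differ with probability at most $2\,\TV(P,P')$.
\end{lem}
\begin{proof}
Both choices equal $u$ with probability at least $\min\{P(u),P'(u)\}/\sum_v\max\{P(v),P'(v)\}$. These bounds sum to $(1-\TV)/(1+\TV)$. The case $P=P'$ gives the first claim.
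\end{proof}

We use Hoeffding's inequality, with and without replacement, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, and the following result on self-bounding functions.

\begin{thm}[McDiarmid and Reed \cite{MR06}]\label{thm:sb}
Let $Z\ge0$ be a function of independent random variables, and let $Z_l$ be a function of all but the $l$-th variable. Suppose that $0\le Z-Z_l\le1$ for all $l$, and that $\sum_l(Z-Z_l)\le aZ+1$, where $a\ge1$. Then for all $x>0$,
$$\Pr\left[|Z-\E Z|\ge x\right]\le2\exp\left(-\frac{x^2}{2a(\E Z+1+x)}\right).$$
\end{thm}

\section{Approximate Median}\label{sec:median}

In this section we prove the following theorem, which involves no adaptivity.

\begin{thm}\label{thm:median}
Let $U$ be a finite ordered set with $2\le|U|\le|T|$. There are $w=O(L\log^8L)$ and a randomized algorithm that maps $X\in U^w$ to an explicit distribution $P_X$ on $U$, with the following property. For every distribution $\mu$ on $U$ and two independent runs on $X,X'\sim\mu^w$, with probability at least $0.99$,
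$$\TV(P_X,P_{X'})\le0.01\qquad\text{and}\qquad\cen_\mu(u)\ge1/300~\text{ whenever }P_X(u)>0.$$
The running time is $\mathrm{poly}(|U|)\cdot w^{O(w)}$.
\end{thm}

To break ties, we append $\lceil3\log_2w\rceil$ random low-order bits to each sample. The samples now lie in a set $T_0=\{0,\ldots,2^{d_0}-1\}$, and are distinct except with probability $1/w$. We put $d_{i+1}=\lceil\log_2d_i\rceil$ and $T_i=\{0,\ldots,2^{d_i}-1\}$, stopping at the first level $\Lambda$ with $d_\Lambda=0$. For a large constant $C$, we choose the parameters so that
\begin{equation}\label{eq:params}
\gamma=\lceil C\ln^7w\rceil,\qquad\lambda_0=\sqrt\gamma,\qquad w\ge1000\,\gamma(\Lambda+1)\ln w.
\end{equation}
Since $\Lambda=O(L+\log^*w)$, this is possible with $w=O(L\log^8L)$. We may assume that $w$ exceeds any given constant.

A \emph{node} of level $i$ is a dyadic interval $N=[l,r)$ of $T_i$. The nodes form a binary tree whose root has depth $0$, and the depth of every internal node belongs to $T_{i+1}$. A \emph{cut} of level $i$ is an integer $z\in\{0,\ldots,|T_i|\}$. It \emph{separates} two points if one is less than $z$ and the other is at least $z$. The two \emph{ends} $l,r$ of a node are cuts, as is the midpoint of an internal node.

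\subsection{Folding the Sample}

Let $D$ be a multiset in $T_i$, and let $\bar D(N)$ be the minimum of $\gamma$ and the number of points of $D$ in $N$. The \emph{fold} $F(D)$ gives each $d\in T_{i+1}$ the multiplicity
$$\sum_N\left(\bar D(N')+\bar D(N'')-\bar D(N)\right),$$
where $N$ ranges over the internal nodes of depth $d$, and $N',N''$ are the children of $N$.

\begin{lem}\label{lem:fold}
Let $N$ be the smallest node that contains $x$ and at least $\gamma$ points of $D$. If $N$ exists and is internal, adding $x$ to $D$ adds one copy of the depth of $N$ to $F(D)$. Otherwise $F(D)$ is unchanged.
\end{lem}
\begin{proof}
The value of $\bar D$ grows by one exactly on the nodes that contain $x$ and fewer than $\gamma$ points of $D$. These nodes form a bottom segment of the branch from the root to $x$. The changes cancel in every summand except the one for the parent of the top of this segment.
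\end{proof}

Hence every iterate $F^i$ is monotone, and one more input point produces at most one more output point.

We average the folds over random subsamples. Draw $p\in[0.99,1]$ with density proportional to $e^{-200p\ln w}$, and form $D$ by keeping each sample independently with probability $p$. The \emph{profile} of the sample is
$$\nu=(\nu_0,\ldots,\nu_\Lambda),\qquad\nu_i\doteq\E\left[F^i(D)\right],$$
where the expectation is over the subsampling only. More generally, a profile is any sequence of measures on $T_0,\ldots,T_\Lambda$, each of mass at most $w$. The \emph{size} of an interval $I\subseteq T_i$ is $\sigma(I)\doteq\sqrt{\nu_i(I)}$. The \emph{distance} between two profiles is the largest difference between the sizes they give to an interval of any level.

\begin{lem}\label{lem:close}
With probability $1-O(1/w)$, the profiles of two independent samples are at distance $O(\log w)$. The constants do not depend on $C$.
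\end{lem}

Lemma \ref{lem:close} is proved in Appendix \ref{app}. From now on, the algorithm uses the sample only through its profile.

\subsection{Existence of a Good Path}

A \emph{path} $P$ from level $b$ to level $a\le b$ starts at a cut $z_b$ of level $b$. For $i=b-1,\ldots,a$, it chooses a node $N_i$ of level $i$ and depth $z_{i+1}$, and a \emph{letter}, left or right. The cut $z_i$ is the corresponding end of $N_i$. We write $\last(P)=z_a$ and
$$\sigma(P)\doteq\Big(\sum_{a\le i<b}\sigma(N_i)^{-2}\Big)^{-1/2}.$$
This is $0$ if some node has size $0$, and $\infty$ if $a=b$. Its partial derivatives are $(\sigma(P)/\sigma(N_i))^3$, and their sum is at most $\sum_i(\sigma(P)/\sigma(N_i))^2=1$. So $\sigma(P)$ changes by at most $\varepsilon$ when each $\sigma(N_i)$ does.

Several large nodes may have the same depth. To decide between them, we prefer the one nearer the middle of the data. For a non-root node $A$, split $T_i$ at the midpoint of the parent of $A$. Let $I_A$ be the part containing $A$, and let $I'_A$ be the other part. The \emph{rival size} of a node $N$ is
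$$\rho(N)\doteq\max_A\Big(\min\big\{\sigma(A),\ 2\sigma(I_A)-\sigma(I'_A)\big\}\Big)_+,$$
where $A$ ranges over the siblings of $N$ and of its ancestors. The root has rival size $0$. We call $N$ \emph{$\lambda$-regular} if $\rho(N)<\lambda<\sigma(N)$.

\begin{lem}\label{lem:regular}
For every profile and every $\lambda>0$, the $\lambda$-regular nodes of a level form a possibly empty chain that starts at the root and skips no depth.
\end{lem}
\begin{proof}
Going down the tree, $\sigma$ does not increase and $\rho$ does not decrease. So the ancestors of a regular node are regular. Suppose that $N,N'$ are disjoint and regular, and let $A\supseteq N$ and $A'\supseteq N'$ be siblings. By symmetry we may assume $\sigma(I_A)\ge\sigma(I'_A)$. Then $\rho(N')\ge\sigma(A)\ge\sigma(N)>\lambda$, a contradiction.
\end{proof}

The \emph{slack} of a path at scale $\lambda$ is
$$\kappa_\lambda(P)\doteq\min\Big\{\sigma(P)-\lambda,\ \lambda-\max_i\rho(N_i)\Big\},$$
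with $\kappa_\lambda(P)=\lambda$ when $a=b$. If the slack is positive, all nodes of $P$ are $\lambda$-regular. Every subpath of $P$ has slack at least $\kappa_\lambda(P)$.

\begin{lem}\label{lem:exists}
Suppose that the samples are distinct. Then there is a node whose children both have size at least $\lambda_0/2$, and a path $P$ from its midpoint to level $0$, such that $\kappa_{\lambda_0}(P)\ge\lambda_0/2$ and $\last(P)$ has at least $w/100$ samples on each side.
\end{lem}
\begin{proof}
We construct sets $R_0\supseteq R_1\supseteq\cdots$ of \emph{live} samples, and give each $x\in R_i$ a position $x_i\in T_i$. The set $R_0$ omits the $\lceil w/100\rceil$ smallest and the $\lceil w/100\rceil$ largest samples, and $x_0=x$. We maintain three properties.
\begin{enumerate}
\item[(a)] $|R_i|\ge0.9w$.
\item[(b)] Each position holds fewer than $\gamma$ live samples.
\item[(c)] The measure $\nu_i$ of each position is at least $0.9$ times its number of live samples.
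\end{enumerate}
They hold for $i=0$. Call a node of level $i$ a \emph{fork} if both of its children have size at least $\lambda_0/2$ and its midpoint separates two live samples. We stop at the first level that has a fork.

Suppose that level $i$ has no fork. Let $V_i$ be a minimal node holding at least $2\gamma$ live samples. By (b) it is internal, so it holds fewer than $4\gamma$. For a live sample $x$ outside $V_i$, let $V_i(x)$ be the smallest node containing both $x_i$ and $V_i$. Let $x_{i+1}$ be the depth of $V_i(x)$, and charge $x$ the reciprocal of the number of live samples in $V_i(x)$. To obtain $R_{i+1}$, discard the samples in $V_i$ and those whose total charge now exceeds $1/(10\gamma)$.

The nodes $V_i(x)$ are nested, so the charges at one level sum to at most $1+1/2+\cdots+1/w\le1+\ln w$. The number of samples ever discarded is therefore at most
$$2\lceil w/100\rceil+4\gamma\Lambda+10\gamma\Lambda(1+\ln w)\le w/10.$$
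This proves (a).

A sibling of $V_i$ or of one of its ancestors holds fewer than $\gamma$ live samples, since otherwise its parent would be a fork by (c). Samples with the same position $x_{i+1}$ lie in the same sibling. This proves (b).

For (c), suppose that the subsample $D$ keeps at least $\gamma$ live samples of each of $V_0,\ldots,V_i$. We claim that $F^{i+1}(D)$ contains the multiset of positions of the kept members of $R_{i+1}$. By induction and monotonicity, it is enough to fold the positions of the kept members of $R_i$. Insert those in $V_i$ first. Each remaining $x$ lies in a sibling holding fewer than $\gamma$ live samples, so it contributes $x_{i+1}$ by Lemma \ref{lem:fold}. This proves the claim. By Hoeffding's inequality, with probability at least $0.99-\Lambda e^{-0.9\gamma}\ge0.9$, the supposition holds and a given sample is kept. This proves (c).

Properties (a) and (b) cannot both hold when $|T_i|=1$. So some level $j<\Lambda$ has a fork. Its midpoint $z_j$ separates two members of $R_j$, and we continue the path so that it always separates these two samples. At level $i<j$, name them $x,x'$ so that $x_{i+1}<z_{i+1}\le x'_{i+1}$. Let $N_i$ be the ancestor of $V_i$ of depth $z_{i+1}$. It contains $V_i(x')$ but not $x_i$. Hence its end facing $x_i$ separates the two samples, and we take this end as $z_i$. In particular, $z_0$ separates two members of $R_0$.

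By (c), $\sigma(N_i)^{-2}$ is at most $1/0.9$ times the charge of $x'$ at level $i$. Each of the two samples has total charge at most $1/(10\gamma)$. So $\sum_i\sigma(N_i)^{-2}\le1/(4\gamma)$, that is, $\sigma(P)\ge2\lambda_0$.

It remains to show that $\rho(N_i)\le\lambda_0/2$. Let $A$ be a sibling of $N_i$ or of one of its ancestors, with $\sigma(A)\ge\lambda_0/2$. Its parent is not a fork, so $I_A$ holds no live sample. By (a) and (c), $\nu_i(I'_A)\ge0.81w$, and hence $\nu_i(I_A)\le0.19w$. Thus $2\sigma(I_A)-\sigma(I'_A)\le0$.
\end{proof}

\subsection{Stable Search for a Path}

A \emph{score} is a real function of the profile that is $3$-Lipschitz with respect to our distance. Sizes of intervals and slacks of fixed paths are scores. Scores are closed under minima, maxima, negation and the addition of constants.

\begin{defn}[Selection]
A selection consists of finitely many options $o$ with scores $q_o$, at most $w^3$ of which are positive on any one profile. It chooses $o$ with probability proportional to $(q_o)_+^{2p}$, where $p=\lceil\log_2(2w^3)\rceil$. It has \emph{margin} $\Delta$ on a profile if some score is at least $\Delta$.
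\end{defn}

The options, and the functions $q_o$, will be determined by the outcomes of earlier selections. If no score is positive, the algorithm stops with an arbitrary output.

\begin{lem}\label{lem:select}
Suppose that a selection has margin $\Delta$ on $\nu$, and that $\nu'$ is at distance $\varepsilon\le\Delta/(6p)$ from $\nu$. Then the distributions of its choices on $\nu$ and $\nu'$ satisfy $H=O(\varepsilon\log w/\Delta)$.
\end{lem}

Lemma \ref{lem:select} is proved in Appendix \ref{app}.

A function $\tau$ on the cuts of a level \emph{has $K$ pieces} if these cuts can be partitioned into at most $K$ intervals, on each of which $\tau$ varies by at most $1$. For example, a unimodal function with values in $[0,\sqrt w]$ has $w$ pieces. A \emph{target} is a family of nonnegative scores $\tau(z)$, indexed by the cuts of one level, that has $w^2$ pieces on every profile.

Let $\tau\ge0$ be defined on level $a$, and let $\theta\ge0$. For a cut $z$ of a level $h\ge a$, define
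$$\Phi_{\lambda,\theta}\tau(z)\doteq\max_P\Big(\min\big\{\kappa_\lambda(P)-\theta,\ \tau(\last(P))\big\}\Big)_+.$$
The maximum is over the paths from $z$ to level $a$, and is $0$ if there are none. There may be exponentially many paths, but the number of pieces grows only additively.

\begin{lem}\label{lem:pieces}
If $\tau$ has $K$ pieces, then $\Phi_{\lambda,\theta}\tau$ has $K+(h-a)w$ pieces on level $h$.
\end{lem}
\begin{proof}
We build partitions $\Pi_a,\ldots,\Pi_h$ of the cuts into intervals, starting with the pieces of $\tau$. Let $N(0)\supset\cdots\supset N(d^*)$ be the $\lambda$-regular nodes of level $i$, indexed by depth. To form $\Pi_{i+1}$, break the cuts $d$ of level $i+1$ after $d^*$, and also wherever one of the following changes: $\lfloor\sigma(N(d))\rfloor$, $\lfloor\rho(N(d))\rfloor$, or the part of $\Pi_i$ containing either end of $N(d)$.

The first two quantities are monotone and lie in $[0,\sqrt w]$. The left ends move right, the right ends move left, and they never cross. So the ends change parts at most $|\Pi_i|-1$ times in total. Hence $|\Pi_{i+1}|\le|\Pi_i|+2\sqrt w+1\le|\Pi_i|+w$.

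Let $z,z'$ lie in the same part of $\Pi_h$. Only paths through regular nodes can contribute a positive value. For such a path from $z$, the same letters define a path through regular nodes from $z'$, and the two paths lie in the same part at every level. Corresponding sizes and rival sizes differ by at most $1$, so the slacks differ by at most $1$. The values of $\tau$ at the two ends also differ by at most $1$.
\end{proof}

We can now describe the search. Put $\Delta(\lambda)\doteq\lambda/(100\ln w)$, which is at least $1$ for $\lambda\ge\lambda_0$.

\begin{lem}\label{lem:reach}
There is a procedure $\Reach(z,\tau,\lambda,r)$ that reads the profile only through selections and has the following property. Let $z$ be a cut of level $b$, let $\tau$ be a target on level $a\le b$, let $\lambda\ge\lambda_0$, and put $\Delta=\Delta(\lambda)$. Suppose that some path $P$ from $z$ to level $a$ satisfies
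\begin{equation}\label{eq:pre}
\kappa_\lambda(P)\ge20\Delta\qquad\text{and}\qquad\tau(\last(P))\ge r.
\end{equation}
Then the procedure returns a cut $y$ of level $a$ with $\tau(y)>r-4\Delta$.

If $a=b$, it makes no selection. Otherwise it makes three selections with margin $\Delta$ and two recursive calls at scale $\lambda'=(\sqrt2-1/\ln w)\lambda$. Both calls satisfy their own hypothesis \eqref{eq:pre}.
\end{lem}
\begin{proof}
We use induction on $b-a$. If $a=b$, return $z$. Otherwise \eqref{eq:pre} implies $\lambda<\sqrt w$.

\paragraph{Replacing the target by a word:}
A \emph{word} $u$ assigns letters to the levels $a,\ldots,e-1$, for some $a\le e\le b$. A \emph{$u$-path} is a path from level $e$ to level $a$ with these letters. If $e=b$, we also require it to start at $z$. For a cut $y$ of level $a$, let
$$J_u(y)\doteq\max_{Q,Q'}\big(\min\{\kappa_\lambda(Q),\kappa_\lambda(Q')\}\big)_+,$$
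where $Q,Q'$ range over the $u$-paths with $\last(Q)\le y\le\last(Q')$. The maximum is $0$ if there are none. The superlevel sets of $J_u$ are intervals and $J_u\le\lambda$, so $J_u$ is a target with $w$ pieces.

For distinct words $u,u'$ of the same length, the intervals $\{J_u>0\}$ and $\{J_{u'}>0\}$ share at most one cut. To see this, consider paths of positive slack at the lowest level where the words differ. By Lemma \ref{lem:regular}, every left end of a regular node is smaller than every right end. So at this level all $u$-paths lie on one side of all $u'$-paths. At each lower level, both families are moved by the same monotone map.

We define a score that detects whether $\tau$ varies on this interval:
$$W(u)\doteq\max_{y,y'}\ \min\big\{J_u(y),\ J_u(y'),\ \tau(y')-r+\Delta,\ r-2\Delta-\tau(y)\big\}.$$
If $W(u)>0$, then $\tau$ varies by more than $\Delta\ge1$ on $\{J_u>0\}$. That interval then contains two adjacent cuts from different pieces of $\tau$. Hence, on every profile, fewer than $w^2$ words of each length have $W(u)>0$.

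Let $u^-$ be $u$ without its highest-level letter. The first selection chooses a word $u$, with score
\begin{equation}\label{eq:wordscore}
\min\Big\{W(u^-),\quad\Phi_{\lambda,0}J_u(z)-19\Delta,\quad\min_y\max\{2\Delta-J_u(y),\ \tau(y)-r+4\Delta\}\Big\}.
\end{equation}
The first term is omitted for the empty word. At most $1+2\Lambda w^2\le w^3$ words have positive score.

To check the margin, let $u_e$ consist of the letters of $P$ on the levels $a,\ldots,e-1$. Then $J_{u_e}(\last(P))\ge20\Delta$ for every $e$. By Lemma \ref{lem:regular}, $P$ is the only $u_b$-path of positive slack, so $W(u_b)\le0$. Take the least $e$ with $W(u_e)<\Delta$. For $u=u_e$, the first two terms of \eqref{eq:wordscore} are at least $\Delta$. Taking $y'=\last(P)$ in the definition of $W$ shows that every $y$ has $J_u(y)<\Delta$ or $\tau(y)>r-3\Delta$. So the third term is at least $\Delta$ too.

Now let $u$ be the selected word. Its score is positive, which has two consequences.
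\begin{enumerate}
\item[(i)] Some path $Q$ from $z$ to level $a$ has $\kappa_\lambda(Q)>19\Delta$ and $J_u(\last(Q))>19\Delta$.
\item[(ii)] Every $y$ with $J_u(y)\ge2\Delta$ has $\tau(y)>r-4\Delta$.
\end{enumerate}

\paragraph{Splitting the levels:}
For $a\le h<b$, define
$$\tau_h^-\doteq\Phi_{\lambda',30\Delta}J_u~\text{ on level }h,\qquad\tau_h^+\doteq\Phi_{\lambda,0}\tau_h^-~\text{ on level }h+1.$$
By Lemma \ref{lem:pieces}, both have $(\Lambda+1)w\le w^2$ pieces, so both are targets. The second selection chooses $h$, with score $\Phi_{\lambda',30\Delta}\tau_h^+(z)-18\Delta$.

To check the margin, consider the path $Q$ from (i). There is a level $h$ such that the levels below $h$, and the levels above $h$, each contribute at most half of $\sum_i\sigma(N_i)^{-2}$. Each of these two subpaths has $\sigma\ge\sqrt2\lambda$ and rival sizes below $\lambda$. Each therefore has slack at least $\lambda/\ln w=100\Delta$ at scale $\lambda'$. The remaining step has slack more than $19\Delta$ at scale $\lambda$. So this $h$ has score at least $\Delta$.

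\paragraph{Solving the two halves:}
Let $h$ be the selected level, and note that $\Delta(\lambda')\le1.5\Delta$. Since the score of $h$ is positive, the call $\Reach(z,\tau_h^+,\lambda',18\Delta)$ satisfies its hypothesis. It returns a cut $z^+$ with $\tau_h^+(z^+)>12\Delta$.

The third selection chooses a one-step path $Q$ from $z^+$, with score
$$\min\{\kappa_\lambda(Q),\ \tau_h^-(\last(Q))\}-11\Delta.$$
It has margin $\Delta$ by the definition of $\tau_h^+$, and at most two positive scores by Lemma \ref{lem:regular}. The end $z^-$ of the selected step has $\tau_h^-(z^-)>11\Delta$. So the call $\Reach(z^-,J_u,\lambda',11\Delta)$ satisfies its hypothesis, and returns a cut $y$ with $J_u(y)>5\Delta$. We return $y$, which is correct by (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:median}]
Let $\Delta_0=\Delta(\lambda_0)$. On level $0$, define the unimodal target
$$\tau(y)\doteq\Big(\min\big\{\sigma([0,y)),\ \sigma([y,|T_0|))\big\}-0.07\sqrt w\Big)_+.$$
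We first select an internal node of any level. A node with children $N',N''$ and midpoint $z$ has score
$$\min\big\{\sigma(N')-\lambda_0/4,\ \sigma(N'')-\lambda_0/4,\ \Phi_{\lambda_0,20\Delta_0}\tau(z)-5\Delta_0\big\}.$$
Fewer than $w$ nodes of each level have two children of mass more than $1$, so this is a selection. If the samples are distinct, it has margin $\Delta_0$. Indeed, the path of Lemma \ref{lem:exists} has slack at least $\lambda_0/2$, and $\tau\ge0.02\sqrt w\ge\lambda_0/2$ at its end.

We then run $\Reach(z,\tau,\lambda_0,5\Delta_0)$ from the selected midpoint. It returns a cut $y$ with $\tau(y)>0$. We view $y$ as an element of $T_0$ and delete the tie-breaking bits. Let $P_X$ be the distribution of the result over the outcomes of the selections.

The cut $y$ has more than $0.0049w$ samples on each side. By the DKW inequality, with probability $1-e^{-\Omega(w)}$, every such cut has probability mass at least $1/300$ on each side. This gives the claim about centrality.

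For stability, suppose that the two profiles are at distance $\varepsilon=O(\log w)$, as in Lemma \ref{lem:close}. At recursion depth $d$ there are at most $2^d$ calls, each with margin $\Delta_d=(\sqrt2-1/\ln w)^d\Delta_0$. A call makes selections only if its scale is below $\sqrt w$, which forces $d\le2\ln w$. In this range $2^d/\Delta_d^2=O(1/\Delta_0^2)$. By Lemmas \ref{lem:select} and \ref{lem:chain}, the distributions of the two sequences of outcomes satisfy
$$H^2\le\sum_{0\le d\le2\ln w}2^d\cdot O\left(\frac{\varepsilon^2\log^2w}{\Delta_d^2}\right)=O\left(\frac{\log^5w}{\Delta_0^2}\right)=O\left(\frac{\log^7w}{\gamma}\right).$$
For large $C$ in \eqref{eq:params}, the hypothesis of Lemma \ref{lem:select} holds and this bound is at most $10^{-4}$. Hence $\TV(P_X,P_{X'})\le0.01$.

Finally, $P_X$ can be computed by enumeration. There are $2^w$ subsamples, $\mathrm{poly}(|T_0|)\cdot4^\Lambda$ paths, and $w^{O(\Lambda)}$ possible sequences of outcomes, since at most $3\Lambda+1$ selections are made.
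\end{proof}

We use Theorem \ref{thm:median} in the following form. One step of the common-prefix reduction of \cite{BNSV15} makes the running time polylogarithmic in $|T|$.

\begin{cor}\label{cor:probe}
Let $c=1/3000$. There are $w=O(L\log^8L)$, a random seed $\omega$, and randomized functions $h_\omega:T^w\to T\cup\{*\}$, computable in time $\mathrm{polylog}|T|$, with the following property. For every distribution $\mu$ on $T$, the probabilities $p_{\omega,v}\doteq\Pr_{X\sim\mu^w}[h_\omega(X)=v]$ satisfy:
\begin{enumerate}
\item[(a)] $p_{\omega,v}\le c$ for every $\omega$ and every $v\in T$ with $\cen_\mu(v)\le3/8$;
\item[(b)] $\E_\omega\left[\max_{v\in T}p_{\omega,v}\right]\ge2c$.
\end{enumerate}
\end{cor}
\begin{proof}
Identify the elements of $T$ with their ranks $0,\ldots,|T|-1$, written with $d=\lceil\log_2|T|\rceil$ bits. Put $\theta=1/300$. Let $\mu'$ be the distribution of the median of a large odd constant number of draws from $\mu$. By Hoeffding's inequality we can ensure that $\cen_{\mu'}(v)\ge\theta/4$ implies $\cen_\mu(v)\ge0.45$.

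The function $h_\omega$ applies Theorem \ref{thm:median} to the length of the common prefix of two independent draws from $\mu'$, which lies in $U=\{0,\ldots,d\}$. It picks $\ell$ from $P_X$ by correlated sampling with seed $\omega$. It then takes the node of depth $\min\{\ell+1,d\}$ that contains a fresh draw from $\mu'$, and lets $v$ be its smallest or largest element, by a fair coin. Finally, it outputs $v$ if $v$ has centrality at least $0.41$ among a large constant number of fresh draws from $\mu$, and outputs $*$ otherwise. This test passes with probability at most $c$ if $\cen_\mu(v)\le3/8$, which proves (a). It passes with probability at least $0.9$ if $\cen_\mu(v)\ge0.45$.

Call $\ell$ \emph{good} if it has centrality at least $\theta$ in the distribution of the prefix length. By Lemma \ref{lem:corr}, two runs with the same seed pick the same good $\ell$ with probability at least $0.97$. So the probability of the likeliest good $\ell$, given $\omega$, has mean at least $0.97$.

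Fix a good $\ell$. Two draws lie in the same node of depth $\ell$ with probability at least $\theta$, so some such node has $\mu'$-mass at least $\theta$. If $\ell=d$, this node is a point of centrality at least $\theta$. Otherwise it has a child of mass at least $\theta/2$. Two draws share $\ell+1$ bits with probability at most $1-\theta$, so the mass of this child is at most $\sqrt{1-\theta}\le1-\theta/2$. Its smallest or its largest element therefore has $\mu'$-centrality at least $\theta/4$. In both cases, given $\ell$, a fixed element is output with probability at least $0.9\cdot\theta/4$. Since $0.97\cdot0.9\cdot\theta/4\ge2c$, this proves (b).

The running time follows from $|U|=d+1$ and $w^{O(w)}=O(\log|T|)$.
\end{proof}

\section{Generalization from Predictability}

We give two algorithms. The first uses Corollary \ref{cor:probe} and has the $\sqrt k$ dependence. The second is elementary, and is used when $k$ is small compared with $L$ or $\log(1/\beta)$.

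\subsection{Strong Generalization}

Fix $c\in(0,1)$. A \emph{probe} is a randomized function $f:\Z^w\to T\cup\{*\}$. For a dataset $s\in\Z^m$ and $v\in T$, let $p_v$ be the probability that $f$ outputs $v$ on $w$ entries drawn from $s$ with replacement. Put $g(x)=(x-c)_+$. The \emph{response} to the probe is drawn from the distribution
\begin{equation}\label{eq:response}
P(v)=\frac{g(p_v)^2}{2}~~\text{ for }v\in T,\qquad P(\bot)=1-\sum_{v\in T}P(v)\ge\frac12.
\end{equation}

\begin{thm}\label{thm:gen}
Let $B=\lfloor m/(2w)\rfloor$, and suppose that $B\ge2c^{-2}\ln(8K^2)$. Suppose that an analyst receives the responses to $K$ adaptively-chosen probes on $S\sim\D^m$, and then outputs $\psi:\Z\to[0,1]$. Then for every $\alpha>0$,
$$\Pr\big[S[\psi]\ge\D[\psi]+\alpha\big]\le8K\exp\left(\frac{8K}{cB}-\frac{\alpha^2m}{4}\right).$$
\end{thm}

We first show that a single response can be predicted. Let $I$ consist of $Bw$ independent uniform indices in $[m]$, grouped into $B$ tuples of length $w$. Let $\hat p_v$ be the average, over the tuples, of the probability that $f$ outputs $v$ on the corresponding entries of $s$. Define
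$$Q(v)\doteq\frac{g(\hat p_v)^2+3/B}{2}~~\text{ for }v\in T,\qquad Q(\bot)\doteq1-\sum_{v\in T}\frac{g(\hat p_v)^2}{2}.$$

\begin{lem}\label{lem:predict}
For every dataset, every probe and every response $a$, we have $\E_I[P(a)/Q(a)]\le1+5/B$.
\end{lem}
\begin{proof}
We use the identity
\begin{equation}\label{eq:identity}
\frac yY=1-\frac{Y-y}{y}+\frac{(Y-y)^2}{yY}.
\end{equation}
First let $a=v\in T$. Put $\eta=3/B$, $y=g(p_v)^2+\eta$, $Y=g(\hat p_v)^2+\eta$ and $\xi=\hat p_v-p_v$. Since $\hat p_v$ is an average of $B$ i.i.d.~variables in $[0,1]$ with mean $p_v$, we have $\E\xi^2\le1/(4B)$ and $\E\xi^4\le1/(4B^2)$. Convexity of $g^2$ gives $\E Y\ge y$. Also $|\sqrt Y-\sqrt y|\le|\xi|$ and $Y\ge\eta$, so
$$\frac{(Y-y)^2}{Y}\le\xi^2\left(2+\frac{|\xi|}{\sqrt\eta}\right)^2\le8\xi^2+\frac{2\xi^4}{\eta}.$$
The right side has mean at most $\eta$. Hence $\E[y/Y]\le1+\eta/y$, and
$$\E[P(v)/Q(v)]=(1-\eta/y)\E[y/Y]\le1.$$

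Now let $a=\bot$. Put $y=P(\bot)$ and $Y=Q(\bot)$, both of which are at least $1/2$. We have $\E\|\hat p-p\|_2^2\le1/B$ and $|Y-y|\le\|\hat p-p\|_2$. The derivative of $g^2$ is $2$-Lipschitz, so $\E Y\ge y-1/(2B)$. Now \eqref{eq:identity} gives $\E[y/Y]\le1+1/B+4/B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
We may assume that $e^{-\alpha^2m/4}\le1/(8K)$ and that the analyst is deterministic. A transcript $a=(a_1,\ldots,a_K)$ then determines all the probes and the final function $\psi_a$. Its probability on the dataset $s$ is $P(a\mid s)=\prod_jP_j(a_j)$.

We use the same indices $I$ in every round. Let $Q'_j$ be $Q_j$ with the entries for which $\hat p_v<c/2$ set to zero. At most $2/c$ entries from $T$ remain, so $Q'_j$ has total mass at most $1+3/(cB)$. The product $Q'(a\mid s_I)=\prod_jQ'_j(a_j)$ depends only on the entries indexed by $I$, and
\begin{equation}\label{eq:mass}
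\sum_aQ'(a\mid s_I)\le e^{3K/(cB)}.
\end{equation}
Let $O$ be the set of indices that do not occur in $I$. It has at least $m/2$ elements, and given its size it is uniformly random.

Fix $s$ and $a$ with $P(a\mid s)>0$ and $s[\psi_a]\ge\D[\psi_a]+\alpha$. The only randomness is now in $I$. Let $G$ be the event that $s_O[\psi_a]\ge\D[\psi_a]+\alpha/2$ and that $Q'_j(a_j)=Q_j(a_j)$ for all $j$. Every response $a_j\in T$ has $p_{a_j}>c$. So by Hoeffding's inequality,
$$1-\Pr[G]\le e^{-\alpha^2m/4}+Ke^{-Bc^2/2}\le\frac1{4K}.$$
We apply Jensen's inequality twice, and then Lemma \ref{lem:predict}:
\begin{align*}
\E_I\left[\ind(G)\,Q'(a\mid s_I)\right]
&\ge\Pr[G]\cdot\exp\Big(\sum_j\E[\ln Q_j(a_j)\mid G]\Big)\\
&\ge\Pr[G]\cdot\prod_j\frac1{\E[1/Q_j(a_j)\mid G]}\\
&\ge\Pr[G]^{K+1}\cdot\frac{P(a\mid s)}{(1+5/B)^K}\ \ge\ \frac12e^{-5K/B}P(a\mid s).
\end{align*}
Summing over these transcripts and averaging over the dataset gives
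$$\Pr\big[S[\psi]\ge\D[\psi]+\alpha\big]\le2e^{5K/B}\E_{I,S}\Big[\sum_aQ'(a\mid S_I)\cdot\ind\big(S_O[\psi_a]\ge\D[\psi_a]+\alpha/2\big)\Big].$$
Given $I$ and $S_I$, the entries of $S_O$ are independent draws from $\D$. So each indicator has conditional mean at most $e^{-\alpha^2m/4}$. The theorem follows from \eqref{eq:mass} and $5+3/c\le8/c$.
\end{proof}

Combining Theorem \ref{thm:gen} with Corollary \ref{cor:probe} gives our main algorithm.

\begin{thm}\label{thm:strong}
Let $w=O(L\log^8L)$ be as in Corollary \ref{cor:probe}, and let $k\ge\ln(1/\beta)$. There is an efficient algorithm that satisfies \eqref{eq:goal} whenever
$$n\ge n_0=O\left(t\cdot\left(\sqrt{kw}+w\log(2k)+\log(1/\beta)\right)\right).$$
\end{thm}

\begin{figure}[h!]
\begin{framed}
\noindent Group the input into $S\in\Z^m$. For each query $\phi:\Z\to T$, repeat the following round until the query is answered.
\begin{enumerate}
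\item Draw a fresh seed $\omega$, and form the probe $f(z_1,\ldots,z_w)=h_\omega(\phi(z_1),\ldots,\phi(z_w))$.
\item Draw a response to $f$ on $S$ according to \eqref{eq:response}.
\item If the response is not $\bot$, return it as the answer.
\end{enumerate}
After $K$ rounds in total, answer any remaining queries arbitrarily.
\end{framed}
\vspace{-4mm}
\caption{Answering adaptive queries with a replicable median.}\label{fig:alg}
\end{figure}

\begin{proof}
The algorithm is given in Figure \ref{fig:alg}. By Corollary \ref{cor:probe}(b) and convexity, each round produces an answer with conditional probability at least $c^2/2$. By a Chernoff bound, $K=O(k)$ rounds suffice for all the queries, except with probability $\beta/3$.

A response $v\in T$ has $p_v>c$. So $\cen_{\phi(S)}(v)>3/8$, by Corollary \ref{cor:probe}(a). If $v\notin\qi(\phi(\D))$, then one of the functions $\psi(z)=\ind(\phi(z)\le v)$ and $\psi(z)=\ind(\phi(z)\ge v)$ has $\D[\psi]\le1/4$ and $S[\psi]>3/8$. Following the monitor argument of \cite{BNS16}, consider an analyst that simulates the original one, draws the seeds, and outputs such a $\psi$ whenever there is one. It needs only the responses and $\D$. By Theorem \ref{thm:gen}, the probability of an invalid response is at most
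$$8K\exp\left(\frac{8K}{cB}-\frac m{256}\right).$$
This is at most $\beta/3$, and the condition on $B$ holds, once $m$ is at least a large multiple of $\sqrt{Kw}+w\log(2K)+\log(1/\beta)$.

For efficiency, we replace $p$ by an estimate. By the DKW inequality, $O(B^2\log(K/\beta))$ simulations of the probe give $\tilde p$ with $p_v-2/B\le\tilde p_v\le p_v$ for all $v$, except with probability $\beta/(3K)$. Such an estimate does not increase any $P(v)$. It increases $P(\bot)$ by at most $\sum_vg(p_v)\cdot2/B\le(4/B)P(\bot)$. So the probability that a given transcript occurs and all estimates are accurate is at most $e^{4K/B}P(a\mid s)$. This changes only the constant in the exponent above. Since $2/B\le c/2$, each round still produces an answer with constant probability.
\end{proof}

\subsection{Simple Generalization}

The second algorithm proposes answers from fresh data and checks them on a holdout set. Its analysis is the description-length argument of \cite{DFH15b}.

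\begin{thm}\label{thm:simple}
There is an efficient algorithm that satisfies \eqref{eq:goal} for arbitrary real-valued queries whenever $n\ge n_0=O(t(k+\log(1/\beta)))$.
\end{thm}
\begin{proof}
Set aside a pool of $K=\lceil40(k+\ln(2/\beta))\rceil$ entries of $S$, and use the rest as a holdout. Given $\phi$, propose its value on the next unused entry of the pool. Return the proposal if its centrality on the holdout is at least $1/3$, and otherwise repeat.

Fix the pool and the analyst's coins. The query and proposal in each round are determined by the earlier decisions to accept or reject, so there are fewer than $2^K$ possible pairs. With a holdout of size $O(K)$, all of their centralities are estimated to within $1/20$, except with probability $\beta/2$. In that event every accepted proposal is valid, and every proposal of true centrality at least $2/5$ is accepted. A fresh proposal has true centrality at least $2/5$ with conditional probability at least $1/5$. By a Chernoff bound, the probability that the pool is used up before $k$ such proposals occur is at most $\beta/2$.
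\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Theorem \ref{thm:simple} gives the first term of the minimum. It also gives the second term if $k\le\ln(1/\beta)$ or $k\le w\log^2w$, since in the latter case $k\le\sqrt{kw}\log w=O(\sqrt{kL}\log^5L)$. Otherwise $w\log(2k)=O(\sqrt{kw})$, and Theorem \ref{thm:strong} gives $n_0=O(t(\sqrt{kL}\log^4L+\log(1/\beta)))$.
\end{proof}

\section{Lower Bound}

In this section we prove Theorem \ref{thm:lower}. We first recall how to trace a single answer to one of several values, and then use this repeatedly to identify the dataset.

\subsection{Tracing an Interior Point}

The following construction is due to Bun, Nissim, Stemmer, and Vadhan \cite[Appendix B]{BNSV15}. We include its short proof.

\begin{lem}[\cite{BNSV15}]\label{lem:code}
Let $q\ge2$ be an integer, and let $R_1=q$ and $R_{h+1}=q^{R_h}$. For every $h$ there are jointly random values $y_1,\ldots,y_h\in\{0,\ldots,R_h-1\}$ and a partial function $\tr$ from integers to $[h]$ such that:
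\begin{enumerate}
\item[(a)] $\tr(v)$ is defined whenever $\min_iy_i\le v\le\max_iy_i$;
\item[(b)] if $v$ is computed from $(y_{i'})_{i'\ne i}$ and independent coins, then $\Pr[\tr(v)=i]\le1/q$.
\end{enumerate}
\end{lem}
\begin{proof}
For $h=1$, let $y_1$ be uniform, and define $\tr$ only at $y_1$. Now let $(z_1,\ldots,z_h,\tr')$ be the construction for $h$. Let $y_{h+1}$ be a uniform string of $R_h$ digits in base $q$. For $i\le h$, let $y_i$ copy its first $z_i$ digits, and have fresh uniform digits elsewhere. Given a string $v$, let $d$ be the length of its common prefix with $y_{h+1}$. Put $\tr(v)=h+1$ if $d>\max_iz_i$, and $\tr(v)=\tr'(d)$ otherwise.

All the values share their first $\min_iz_i$ digits, and so does any $v$ between them. This proves (a). Digit number $1+\max_iz_i$ of $y_{h+1}$ is uniform given the other values and the $z_i$, which proves (b) for $i=h+1$. For $i\le h$, one can generate $(y_{i'})_{i'\ne i}$, and hence $d$, from $(z_{i'})_{i'\ne i}$. So (b) follows by induction.
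\end{proof}

\subsection{The Attack}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Identify $T$ with $\{0,\ldots,|T|-1\}$. We prove the two terms separately, and take $\X$ to be the union of the two domains.

For the confidence term, let the data be bits, and let $\phi$ be the OR of $t$ bits. If $\cP$ is concentrated on $0$, the only valid answer is $0$. So the algorithm answers $0$ on the all-zero dataset with probability at least $1-\beta$. If instead $\cP(0)^t=1/4$, the answer $0$ is invalid, and the all-zero dataset has probability $4^{-n/t}$. Hence $\beta\ge(1-\beta)4^{-n/t}$, and $n=\Omega(t\log(1/\beta))$.

For the main term, we may therefore assume that $k$ exceeds any given constant. We may assume the same of $|T|$. Indeed, a valid answer to the query $\ind(\phi\ge v)$ certifies either $\Pr[\phi\ge v]>1/4$ or $\Pr[\phi<v]>1/4$. So binary search simulates a range of any constant size with $O(1)$ binary queries per query.

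We use Lemma \ref{lem:code} with $h=2\ell$ and $q=16\ell$. Since $\log^*R_{2\ell}=O(\ell)$, we can choose $\ell\le k$ with $\ell=\Omega(\min\{k,L\})$ and $R\doteq R_{2\ell}\le|T|$. Suppose, for a contradiction, that $n\le t\sqrt{k\ell}/1000$.

\paragraph{The distribution:}
There are $\ell$ groups of $g=\lceil\sqrt{k/\ell}\rceil$ people, and $N=\ell g$ people in all. As in \cite{HU14}, each person has a uniformly random key in $\mathbb{Z}_R^k$, which is known to the analyst. With probability $\min\{1,3/t\}$, a draw from $\cP$ is a uniformly random person together with their key. Otherwise it is blank. The expected number of people in the dataset is at most $0.003\sqrt{k\ell}\le0.003N$.

In round $j$, the analyst assigns a value in $\mathbb{Z}_R$ to each person, and encrypts it by adding coordinate $j$ of that person's key. The query takes the first non-blank entry among its $t$ inputs, and decrypts that person's value with the key in the entry. If all entries are blank, which has probability at most $e^{-3}$, it returns $0$. The ciphertexts of people outside the dataset are uniform and independent. So the algorithm's view can be generated from the values of the people in the dataset and independent coins. The guarantee \eqref{eq:goal} holds for each choice of keys, and hence for random keys.

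\paragraph{The scores:}
We use a discrete version of the arcsine prior of Tardos \cite{Tar08}. For $0\le r\le g$, let
$$\pi_r\doteq\frac1{Z\sqrt{(r+1)(g-r+1)}},\qquad W_r\doteq\sum_{r'>r}\pi_{r'},$$
where $Z$ normalizes $\pi$. Then $\pi_r=\pi_{g-r}$, and $Z\le2\sum_{1\le i\le g/2+1}(i(g/2+1))^{-1/2}\le4$. Define
$$A_r\doteq\frac{W_{r-1}}{r\pi_r}~~(1\le r\le g),\qquad B_r\doteq\frac{W_r}{(g-r)\pi_r}~~(0\le r<g).$$
Direct substitution gives
\begin{equation}\label{eq:AB}
A_r\le6\sqrt g,\qquad A_{r+1}B_r\le Z^2\sqrt{\frac{(r+2)(g-r+1)}{(r+1)(g-r)}}\le32.
\end{equation}

In each round the analyst draws fresh values from Lemma \ref{lem:code}, indexed as $y_{G,b}$ by a group $G$ and a bit $b$. Independently in each group, it draws a number from $\pi$ and gives the bit $1$ to a uniformly random set of that many people. The others get the bit $0$. A person in group $G$ with bit $b$ is assigned the value $y_{G,b}$, unless that person has \emph{retired}, in which case the value is $0$.

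Suppose that the answer is traced to $(G,b)$, and that $r$ members of $G$ have the bit $b$. Each of them receives the score $A_r$, and each other member of $G$ receives $-B_r$. All other scores in the round are zero. A person retires once their total score exceeds $\theta\doteq50\sqrt{k/\ell}$. Retired people continue to receive bits and scores.

The scores of a traced round sum to $(W_{r-1}-W_r)/\pi_r=1$ if $r\ge1$, and to $1-1/\pi_0$ if $r=0$. For a fixed pair $(G,b)$, the event $r=0$ has probability $\pi_0$. On that event the algorithm does not see $y_{G,b}$, so Lemma \ref{lem:code}(b) applies. Summing over the $2\ell$ pairs and the $k$ rounds gives
\begin{equation}\label{eq:total}
\E[\text{sum of all scores}]\ \ge\ \E[\text{number of traced rounds}]-\frac{2\ell k}{q}.
\end{equation}

Call a person \emph{hidden} in a round if they are outside the dataset or have already retired. The answer does not use the bit of a hidden person. Condition on the past, the values and tracing function of the round, all other bits, and the answer. Suppose that the answer is traced to this person's group and to the bit $b$, and that $r$ other members have that bit. The conditional odds that the person has the bit $b$ are
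$$\frac{\pi_{r+1}}{\binom g{r+1}}:\frac{\pi_r}{\binom gr}\ =\ (r+1)\pi_{r+1}:(g-r)\pi_r.$$
Their score is $A_{r+1}$ in the first case and $-B_r$ in the second. It therefore has conditional mean zero, and conditional variance $A_{r+1}B_r\le32$.

\paragraph{The contradiction:}
The total score of a person outside the dataset is a martingale. At most $g$ people are scored in each round. By Kolmogorov's maximal inequality, the expected number of people outside the dataset who retire is at most $32gk/\theta^2\le0.013N$. So the expected number of all people who retire is less than $N/32$.

By Markov's inequality and $\beta\le1/4$, with probability at least $1/2$, at most $N/8$ people retire and all answers are valid. In that event, blank inputs and retired people account for less than $1/4$ of the distribution of each query. Every answer then lies between two of the values $y_{G,b}$, so every round is traced. By \eqref{eq:total}, the expected sum of all scores is at least $k/2-k/8=3k/8$.

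On the other hand, the scores received by hidden people have expected sum zero. By \eqref{eq:AB}, a person in the dataset collects a total of at most $\theta+6\sqrt g\le62\sqrt{k/\ell}$ while not hidden. The expected sum of all scores is therefore at most
$$0.003\sqrt{k\ell}\cdot62\sqrt{k/\ell}<k/5.$$
This is a contradiction, and so $n>t\sqrt{k\ell}/1000$.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:close} and \ref{lem:select}}\label{app}

A small count in a single fold may be influenced by many samples. Averaging over the sampling rate bounds their total influence in terms of the count itself. Dharangutte and Sanyal \cite{DS27} use a similar geometric average over subsample sizes to obtain privacy.

\begin{proof}[Proof of Lemma \ref{lem:close}]
Fix a level $i$ and an interval $I$, and let $Z=\nu_i(I)$. Let $Z_l$ be the same quantity with sample $l$ deleted. By Lemma \ref{lem:fold}, $0\le Z-Z_l\le1$.

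Let $\varphi(p)$ be the expected number of points of $F^i(D)$ in $I$ when the sampling rate is $p$. It is nondecreasing and lies in $[0,w]$. Its derivative is the sum, over $l$, of the expected effect of including sample $l$. Let $a=200\ln w$, and let $f$ be the density of $p$, so that $f'=-af$ and $f(1)=a/(w^2-1)$. Integration by parts gives
$$\sum_l(Z-Z_l)=\int_{0.99}^1f(p)\,p\,\varphi'(p)\,dp\le\int_{0.99}^1f(p)\varphi'(p)\,dp\le f(1)\,w+aZ\le aZ+1.$$
By Theorem \ref{thm:sb}, with probability $1-w^{-5}$ we have $|Z-\E Z|=O(\log w\sqrt{\E Z}+\log^2w)$. This implies $|\sqrt Z-\sqrt{\E Z}|=O(\log w)$.

The measure $\E\nu_i$ has mass at most $w$. So $T_i$ can be partitioned into $O(w)$ intervals, each of which is a single point or has expected mass at most $1$. Take a union bound over both samples, all levels, and the $O(w^2)$ unions of consecutive parts at each level. Every interval lies between two such unions, possibly empty, whose expected masses differ by at most $2$. Hence, with probability $1-O(1/w)$, both profiles give every interval $I$ a size within $O(\log w)$ of $\sqrt{\E\nu_i(I)}$.
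\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Let $x$ and $x'$ be the vectors of positive parts of the scores on $\nu$ and $\nu'$. Then $\|x-x'\|_\infty\le3\varepsilon<\Delta$, so both are nonzero. Let $y$ be their coordinatewise maximum. It has at most $2w^3$ nonzero entries, and $(2w^3)^{1/(2p)}\le2$. Put $M=\|x\|_{2p}\ge\Delta$. Then
$$\|y\|_{2p}\le M+6\varepsilon\le(1+1/p)M.$$
Taking powers coordinatewise, the mean value theorem and H\"older's inequality give
$$\|x^p-x'^p\|_2\le3\varepsilon p\,\|y^{p-1}\|_2\le6\varepsilon p\,\|y\|_{2p}^{p-1}\le6e\,\varepsilon p\,M^{p-1}.$$
The square roots of the two distributions are the unit vectors in the directions of $x^p$ and $x'^p$. Since $\|x^p\|_2=M^p$, their distance is at most
$$\frac{2\|x^p-x'^p\|_2}{M^p}\le\frac{12e\,\varepsilon p}{\Delta}=O\left(\frac{\varepsilon\log w}{\Delta}\right).$$
This is the claimed bound.
\end{proof}

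\end{document}
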